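\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Rk}{R^{\mathrm{ker}}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\bf\large Density estimation at a parametric rate\\
is unbiased kernel estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\small {\sc Abstract.} We characterize the convex classes of densities
that can be estimated at a parametric rate, by any method. Under $L_p$
loss with $1\le p\le2$, they are the classes that admit an unbiased kernel
whose standard deviation is bounded in $L_p$. For the mean integrated
squared error, $n$ times the minimax risk converges to the least worst-case
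integrated variance of such a kernel, so no other estimator improves even
the constant. If the class is closed under countable mixtures, root-$n$
consistency at each separate density already forces the kernel to exist.
For translation invariant classes the constant is the normalized measure of
the spectrum. The optimality of kernels fails for every $p>2$. It also
fails at every slower rate: they can fail to be uniformly consistent on a
convex class whose minimax risk is as close to order $n^{-1}$ as we wish.
For uniformly bounded densities with a moment bound, however, they attain
every minimax rate of the form $(\log n)^\gamma/n$.

\medskip
{\em AMS Subject Class.}: {\em Primary} 62G07. {\em Secondary} 62C20, 62G20.}
\end{quote}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\R^d$.
By a \emph{kernel} we mean any measurable function
$K\colon\R^d\times\R^d\to\R$, and the corresponding estimator is
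$$f_{n,K}(x)=\frac1n\sum_{i=1}^nK(x,X_i).$$
These are also called linear estimators. They include histograms, series
estimators and the usual convolution estimators, for which
$K(x,y)=k(x-y)$. The error of an estimator $\hat f_n$ will be measured by
$E_f\|\hat f_n-f\|_p^p$, which for $p=2$ is the mean integrated squared
error (MISE). The parametric rate for this error is $n^{-p/2}$.

Our aim is to decide when the parametric rate can be reached. It cannot be
improved (Watson and Leadbetter, 1963; Boyd and Steele, 1978), and for a
fixed convolution kernel with a bandwidth the answer is known. Davis (1977)
showed that the characteristic function of the density must have bounded
support. Chac\'on, Montanero and Nogales (2007), whose paper is our
starting point, showed that the kernel must be a superkernel. They also
observed that in this case a fixed bandwidth makes the estimator exactly
unbiased. Ibragimov and Khasminskii (1982) found the asymptotic minimax
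MISE over all densities with spectrum in a given compact set, and it too is
attained by an unbiased estimator. These results leave open whether
likelihood, Bayesian or thresholding methods can reach the parametric rate
on classes where kernels cannot, and whether unbiasedness is essential.

We show that, for convex classes and $1\le p\le2$, the parametric rate is
possible only if an unbiased kernel attains it. No smoothness, boundedness,
support or compactness condition is imposed. Thus Rosenblatt's (1956)
observation that densities cannot in general be estimated without bias,
taken together with the size of the variance, accounts for every failure of
the parametric rate in a convex model.

The closest general results concern one real-valued affine functional. For
these, the minimax risk over a convex model is governed by a two-point
problem and is attained up to a constant factor by linear estimators; see
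Donoho and Liu (1991), Juditsky and Nemirovski (2009) and, especially,
Polyanskiy and Wu (2019). We share with these papers the use of convex
duality. Their conclusion does not carry over to the whole density, since
linear estimators have the wrong MISE rate on some Besov balls (Donoho et
al., 1996). Shrotriya and Neykov (2022) express the minimax MISE of a
convex class, up to constants, through its local entropy. They require a
compact support, a uniform upper bound and a member bounded away from zero,
which excludes the band-limited classes above. Unbiased estimation in
convex families was studied by Bickel and Lehmann (1969). Van der Vaart
(1991) related differentiability of a functional to the existence of
regular estimators, whereas no regularity is assumed here.

\section{Main results}

Throughout, $\F$ is a non-empty convex set of densities contained in $L_p$,
and $|A|$ is the Lebesgue measure of $A$. Put
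$$R_n(\F)=\inf_{\hat f_n}\sup_{f\in\F}E_f\|\hat f_n-f\|_p^p,\qquad
\Rk_n(\F)=\inf_K\sup_{f\in\F}E_f\|f_{n,K}-f\|_p^p.$$
The first infimum is over all estimators. In the second one the kernel may
depend on $n$.

Write $Kf(x)=\int K(x,y)f(y)dy$. We say that $K$ is \emph{unbiased} on $\F$
if, for each $f\in\F$, this integral converges absolutely and equals $f(x)$
for a.e.\ $x$. In that case let
$$\sigma_{K,f}^2(x)=\Var_fK(x,X_1),\qquad J(K,f)=\int\sigma_{K,f}^p(x)\,dx.$$
Define
$$V_p(\F)=\inf\Big\{\sup_{f\in\F}J(K,f)\colon K\text{ unbiased on }\F\Big\},$$
with $\inf\varnothing=\infty$. Finally, let $\gamma_p=E|\xi|^p$ for a
standard normal $\xi$, so that $\gamma_1=\sqrt{2/\pi}$ and $\gamma_2=1$.

\begin{theorem}\label{main}
Let $1\le p\le2$. If $V_p(\F)$ is finite, the infimum defining it is
attained. Whether it is finite or not, the following statements hold.
\begin{enumerate}
\item[i)] $\displaystyle\gamma_pV_p(\F)\le\liminf_{n\to\infty}n^{p/2}R_n(\F)
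\le\sup_n n^{p/2}\Rk_n(\F)\le V_p(\F)$.
\item[ii)] With the minimum taken over all sequences of estimators,
$$\min_{(\hat f_n)}\ \sup_{f\in\F}\ \limsup_{n\to\infty}
n^{p/2}E_f\|\hat f_n-f\|_p^p=\gamma_pV_p(\F).$$
When this value is finite, it is achieved by $f_{n,K}$ for an unbiased $K$
that does not depend on $n$.
\end{enumerate}
In particular, for the MISE,
$$\lim_{n\to\infty}nR_n(\F)=\lim_{n\to\infty}n\Rk_n(\F)=V_2(\F).$$
\end{theorem}

The results of Davis (1977) and Chac\'on et al.\ (2007) deal with one
density at a time. One might hope to escape Theorem \ref{main} in the same
way, by letting the constant depend on $f$, or by asking only for a rate in
probability. This is not possible if $\F$ is \emph{closed under countable
mixtures}, that is, if $\sum w_jf_j\in\F$ whenever $f_j\in\F$, $w_j\ge0$
and $\sum w_j=1$. Convex classes that are closed in $L_1$ have this
property, and so do mixture models with an unrestricted mixing
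distribution.

\begin{theorem}\label{pointwise}
Let $1\le p\le2$ and let $\F$ be closed under countable mixtures. These
three conditions are equivalent.
\begin{enumerate}
\item[i)] Some sequence of estimators satisfies
$\|\hat f_n-f\|_p=O_P(n^{-1/2})$ under each $f\in\F$.
\item[ii)] $R_n(\F)=O(n^{-p/2})$.
\item[iii)] $V_p(\F)<\infty$.
\end{enumerate}
If they fail, then for every sequence of estimators there is an $f\in\F$
under which $\sqrt n\|\hat f_n-f\|_p\to\infty$ in probability along a
subsequence. If moreover $\F$ is closed in $L_1$, such densities form a
residual subset of $\F$.
\end{theorem}

\begin{remark}
Both hypotheses on the class are needed. The normal location family is not
convex; it can be estimated at a parametric rate, but has $V_p=\infty$ (see
Section 3). The class of all band-limited densities on $\R$ is convex but
not closed under countable mixtures. For $p=2$ it satisfies i) (Efromovich,
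2008), while $V_2=\infty$ by the next theorem.
\end{remark}

The optimal kernel is obtained by a compactness argument and is not
explicit in general. It can be identified when $\F$ contains all translates
of its members. Let $\varphi_f$ be the characteristic function of $f$, and
define the \emph{spectrum} of $\F$ as the open set
$$\Omega=\bigcup_{f\in\F}\{t\colon\varphi_f(t)\ne0\}.$$

\begin{theorem}\label{invariant}
Let $p=2$ and let $\F$ be translation invariant. Then
$$\lim_{n\to\infty}nR_n(\F)=V_2(\F)=|\Omega|/(2\pi)^d.$$
If $|\Omega|<\infty$, the convolution kernel
$k_\Omega(x)=(2\pi)^{-d}\int_\Omega e^{-it\cdot x}dt$ is optimal.
\end{theorem}

This formula is due to Ibragimov and Khasminskii (1982) when $\F$ consists
of \emph{all} densities with spectrum in a compact set. By Theorem
\ref{invariant}, any further convex and translation invariant information
is asymptotically worthless unless it reduces the spectrum.

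It is natural to expect that kernels remain nearly optimal when the minimax
rate is nearly parametric. In general they do not.

\begin{theorem}\label{gap}
Let $p=2$ and let $\omega_n\ge0$ tend to infinity, however slowly. There is
a translation invariant class $\F$ of densities on $\R$, bounded by
$1/(2\pi)$ and closed under countable mixtures, such that for all $n$
$$R_n(\F)\le\frac{18+\omega_n}{n}\qquad\text{and}\qquad
\Rk_n(\F)\ge\frac2{9\pi}.$$
\end{theorem}

So $n^{-1}$ is the only MISE rate at which convexity alone guarantees that
kernels are optimal, or even uniformly consistent. The densities in this
example spread their mass over larger and larger sets. A bound on any one
moment rules out the phenomenon.

\begin{theorem}\label{near}
Let $p=2$. Suppose that $f\le B$ and $\int|x|^\alpha f(x)dx\le M$ for all
$f\in\F$, where $\alpha>0$. There is a constant $C=C(B,M,\alpha,d)$ such
that, with $N_i=\lceil C(2^in)^{3+2d/\alpha}\rceil$,
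$$n\Rk_n(\F)\le2B+128\sum_{i=0}^\infty2^{-i}N_iR_{N_i}(\F)
\qquad\text{for all }n.$$
Consequently, if $R_n(\F)=O((\log n)^\gamma/n)$ for some $\gamma\ge0$, then
$\Rk_n(\F)=O((\log n)^\gamma/n)$. If $R_n(\F)\le n^{-1+o(1)}$, then
$\Rk_n(\F)\le n^{-1+o(1)}$.
\end{theorem}

\begin{remark}
Rates of this form are typical of supersmooth densities. They have been
established model by model; see Kim and Guntuboyina (2022) and Nguyen et
al.\ (2025) for location mixtures. Under the hypotheses of Theorem
\ref{near}, kernels achieve the right power of the logarithm whatever the
model may be.
\end{remark}

Our last result shows that the range of $p$ in Theorems \ref{main} and
\ref{pointwise} cannot be extended upwards.

\begin{theorem}\label{largep}
For every $p>2$ there is a class $\F\subset L_p(\R)$, closed under
countable mixtures, such that $R_n(\F)=O(n^{-p/2})$, while $V_p(\F)=\infty$
and $n^{p/2}\Rk_n(\F)\to\infty$.
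\end{theorem}

\section{Some illustrations}

For a density $g\in L_2$, let $\F_g$ be the class of all location mixtures
$g*G$, where $G$ is a probability measure. Theorems \ref{pointwise} and
\ref{invariant} show that $\F_g$ admits a root-$n$ consistent estimator in
$L_2$ if and only if $\{\varphi_g\ne0\}$ has finite measure. Take first the
Fej\'er--de la Vall\'ee-Poussin density
$$\kappa(x)=\frac{1-\cos x}{\pi x^2},\qquad
\varphi_\kappa(t)=\Lambda(t)=(1-|t|)_+.$$
Then $nR_n(\F_\kappa)\to1/\pi$. The trapezoidal superkernel with its
largest zero-bias bandwidth has worst-case constant $4/(3\pi)$, so its
efficiency among all estimators is $3/4$.

The spectrum need not be bounded. For the density
$$g(x)=\sum_{j\ge1}4^{-j}\kappa(2^{-j}x)(1+\cos jx),$$
it is the union of $(-1/2,1/2)$ and the intervals
$\pm(j-2^{-j},j+2^{-j})$. Hence $nR_n(\F_g)\to5/(2\pi)$, although $g$ does
not satisfy Davis' condition.

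Next we combine Theorem \ref{pointwise} with a completeness argument in the
spirit of Rosenblatt (1956). Suppose that $\F$ contains a complete family,
such as an exponential family $c(\theta)e^{\theta\cdot x}b(x)$ with
$\theta$ in an open set. Suppose also that $K$ is unbiased with
$J(K,f)<\infty$ on $\F$. For a bounded box $A$, the statistics
$\int_AK(x,X_1)dx$ and $1_A(X_1)$ are integrable and have the same mean, so
they agree almost surely under that family. Hence there is a $y$ such that
$K(\cdot,y)$ is locally integrable and $\int_AK(x,y)dx=1_A(y)$ for all
rational boxes $A$. Shrinking $A$ to $y$ gives a contradiction. Therefore
$V_p(\F)=\infty$, and no class closed under countable mixtures that
contains such a family admits a root-$n$ consistent estimator in $L_p$,
$1\le p\le2$.

\section{Proofs}

Until the end of the proof of Theorem \ref{pointwise} we assume
$1\le p\le2$. For $f\in\F$, let $T_f$ be the set of functions $h$ such that
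$f\pm\delta h\in\F$ for some $\delta>0$. By convexity $T_f$ is a linear
space, and its elements satisfy $\int h=0$ and $|h|\le f/\delta$. Ratios
with denominator $f$ are taken to be zero where $f=0$.

Let $S\subset T_f$ be a finite-dimensional subspace, with a basis
$h_1,\dots,h_k$ such that $\int h_ih_j/f=\delta_{ij}$. Put
\begin{equation}\label{v}
v_{f,S}(x)=\sum_ih_i(x)^2
=\sup\Big\{h(x)^2\colon h\in S,\ \int h^2/f\le1\Big\},
\end{equation}
and define
$$I(f,S)=\int v_{f,S}^{p/2},\qquad I(\F)=\sup_{f,S}I(f,S).$$
The second expression in (\ref{v}) shows that
\begin{equation}\label{mono}
I(g,S)\ge w^{p/2}I(f,S)\qquad\text{if }g\ge wf\text{ and }S\subset T_f\cap T_g.
\end{equation}
Let $Z_{f,S}=\sum\xi_ih_i$, with independent standard normal $\xi_i$. Then
$E\|Z_{f,S}\|_p^p=\gamma_pI(f,S)$.

We use the following known results. Part i) is the H\'ajek--Le Cam local
asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem
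3.11.5), applied to the model $f+h/\sqrt n$, $h\in S$, whose scores $h/f$
are bounded. Part ii) is due to Koml\'os (1967) and part iii) to Fan
(1953).

\begin{lemma}\label{known}
\begin{enumerate}
\item[i)] Let $U$ be a neighborhood of $0$ in $S$ with $f+U\subset\F$, and
let $\ell\colon[0,\infty)\to[0,\infty)$ be nondecreasing and lower
semicontinuous. For any estimators $\hat f_n$,
$$\liminf_{n\to\infty}\sup_{g\in f+U}E_g\ell(\sqrt n\|\hat f_n-g\|_p)
\ge E\ell(\|Z_{f,S}\|_p).$$
\item[ii)] A sequence bounded in $L_1$ of a probability measure has a
subsequence whose Ces\`aro means converge a.e.\ to a finite limit.
\item[iii)] Let $D$ be compact and convex, and let $\Pi$ be convex. If a
real function on $D\times\Pi$ is convex and lower semicontinuous in the
first variable and concave in the second, then
$\min_D\sup_\Pi=\sup_\Pi\min_D$.
\end{enumerate}
\end{lemma}

For $\ell$ as in i), the risk $g\mapsto E_g\ell(\sqrt n\|\hat f_n-g\|_p)$
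is lower semicontinuous for the $L_1$ distance. This follows from Fatou's
lemma along a.e.\ convergent subsequences, and we use it repeatedly.

We also need three properties of $J$ on unbiased kernels. It is convex in
$K$, because a standard deviation is a seminorm and $p\ge1$. It is concave
in $f$, because
$$\sigma^2_{K,f}(x)=\int K(x,y)^2f(y)dy-f(x)^2$$
is concave in $f$ and $p\le2$. Finally, if $K$ is unbiased on a
neighborhood of $f$ in $f+S$, then $h(x)=\int(K(x,y)-f(x))h(y)dy$ for
$h\in S$. The Cauchy--Schwarz inequality and (\ref{v}) then give
\begin{equation}\label{CR}
J(K,f)\ge I(f,S).
\end{equation}
Thus $V_p(\F)\ge I(\F)$. The next two lemmas prove the reverse inequality.
The first adapts the variational argument behind the equivalence theorem of
optimal design (Kiefer and Wolfowitz, 1960).

\begin{lemma}\label{finite}
Let $f_1,\dots,f_m\in\F$ have convex hull $\F_m$ and average $\bar f$, and
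let $0<\varepsilon<1$. There is a kernel $K$, unbiased on $\F_m$, such that
$|K(x,y)|\le C\bar f(x)$ for some constant $C$ and
$$J(K,f)\le I(\F)/(1-\varepsilon)\qquad\text{for all }f\in\F_m.$$
\end{lemma}

\begin{proof}
Let $S$ be the span of the differences $f_i-f_j$, and let $b$ be a column
vector of functions forming a basis of $S$. If $S=\{0\}$, take
$K(x,y)=\bar f(x)$. Otherwise consider the compact convex set
$G=(1-\varepsilon)\F_m+\varepsilon\bar f$. For $g\in G$ we have
$S\subset T_g$ and $\varepsilon\bar f\le g\le m\bar f$. Define
$$A(g)=\int\frac{bb^{\top}}{g},\qquad
K_g(x,y)=g(x)+\frac{b(x)^{\top}A(g)^{-1}b(y)}{g(y)}.$$
Since $b/\bar f$ is bounded, $A(g)$ is finite, positive definite and
continuous in $g$. Also $|K_g(x,y)|\le C\bar f(x)$, and $K_g(x,y)$ is
continuous in $g$. Writing $f\in\F_m$ as $g+b^\top\theta$, we find
$K_gf=f$. Moreover $\sigma^2_{K_g,g}=b^\top A(g)^{-1}b=v_{g,S}$, so
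$J(K_g,g)=I(g,S)$.

Let $g^*$ maximize the continuous function $I(\cdot,S)$ on $G$. Given
$g\in G$ and $0<t<1$, put $g_t=(1-t)g^*+tg$. By concavity and (\ref{CR}),
\begin{align*}
I(g^*,S)\ge J(K_{g_t},g_t)&\ge(1-t)J(K_{g_t},g^*)+tJ(K_{g_t},g)\\
&\ge(1-t)I(g^*,S)+tJ(K_{g_t},g).
\end{align*}
Hence $J(K_{g_t},g)\le I(g^*,S)$. Letting $t\to0$, Fatou's lemma gives
$J(K_{g^*},g)\le I(\F)$. For $f\in\F_m$, take
$g=(1-\varepsilon)f+\varepsilon\bar f$. Concavity gives
$(1-\varepsilon)J(K_{g^*},f)\le J(K_{g^*},g)$, so $K=K_{g^*}$ has the
required properties.
\end{proof}

\begin{lemma}\label{limit}
If $I(\F)<\infty$, there is a kernel $K$, unbiased on $\F$, such that
$J(K,f)\le I(\F)$ for all $f\in\F$.
\end{lemma}

\begin{proof}
Let $(f_j)$ be an $L_1$-dense sequence in $\F$. Lemma \ref{finite} provides
kernels $K_m$, unbiased on $\F_m$, with $J(K_m,f)\le(1+1/m)I(\F)$ on
$\F_m$. The numbers
$$c_j=\sup_m\Big\|\int|K_m(\cdot,y)|f_j(y)dy\Big\|_p$$
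are finite. Indeed, for $m\ge j$ the function inside the norm is at most
$\sigma_{K_m,f_j}+f_j$, and for each $m<j$ we can use the pointwise bound
of Lemma \ref{finite}. Choose $w_j>0$ with $\sum w_j=1$ and
$\sum w_jc_j<\infty$, and let $f^*=\sum w_jf_j$. If $\phi$ is the standard
normal density, H\"older's inequality shows that $(K_m)$ is bounded in
$L_1(\phi(x)f^*(y)\,dx\,dy)$.

By Lemma \ref{known} ii), the Ces\`aro means of a subsequence $(K_{m_l})$
converge a.e.\ on $\R^d\times\{f^*>0\}$ to a function $K$. Set $K=0$
elsewhere. The averages $\widetilde K_m=m^{-1}\sum_{l=m+1}^{2m}K_{m_l}$ have
the same limit. They are unbiased on $\F_m$ and, by convexity, satisfy
$J(\widetilde K_m,\cdot)\le(1+1/m)I(\F)$ there.

Fix $f\in\F$ and choose $g_m\in\F_m$ with $g_m\to f$ in $L_1$. Restrict $m$
to a subsequence along which the convergence also holds a.e. All the $g_m$,
and hence $f$, vanish a.e.\ on $\{f^*=0\}$. So for a.e.\ $x$ the functions
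$$\psi_{m,x}(y)=\big(\widetilde K_m(x,y)-g_m(x)\big)\sqrt{g_m(y)}$$
converge for a.e.\ $y$ to $\psi_x(y)=(K(x,y)-f(x))\sqrt{f(y)}$. Two
applications of Fatou's lemma give
\begin{equation}\label{fatou}
\int\|\psi_x\|_2^p\,dx\le\int\liminf_m\|\psi_{m,x}\|_2^p\,dx\le I(\F).
\end{equation}
For a.e.\ $x$, therefore, a subsequence of $(\psi_{m,x})$, depending on
$x$, is bounded in $L_2$ and so converges weakly to $\psi_x$. Now
$\int\psi_{m,x}\sqrt{g_m}=0$, and $\sqrt{g_m}\to\sqrt f$ in the norm of
$L_2$. Hence $\int\psi_x\sqrt f=0$, with absolute convergence. This says
that $Kf(x)=f(x)$, and (\ref{fatou}) then reads $J(K,f)\le I(\F)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By (\ref{CR}) and Lemma \ref{limit}, $V_p(\F)=I(\F)$, and the infimum is
attained by some $K$ when it is finite. For this kernel, Jensen's
inequality gives
$$n^{p/2}E_f|f_{n,K}(x)-f(x)|^p\le\sigma^p_{K,f}(x).$$
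The left side tends to $\gamma_p\sigma_{K,f}^p(x)$ for a.e.\ $x$. For $p=2$
this is an identity, and for $p<2$ it follows from the central limit
theorem and uniform integrability. Integrating in $x$ proves the upper
bounds in i) and ii). Lemma \ref{known} i) with $\ell(t)=t^p$ proves the
lower bound in i).

For the lower bound in ii), suppose that
$\limsup_nn^{p/2}E_g\|\hat f_n-g\|_p^p<c<\infty$ for every $g\in\F$. Fix
$f$, $S$ and $0<w<1$. Take a closed ball $U$ about $0$ in $S$, so small that
all $g\in f+U$ belong to $\F$ and satisfy $g\ge wf$. The closed sets
$$\{g\in f+U\colon n^{p/2}E_g\|\hat f_n-g\|_p^p\le c\text{ for all }n\ge N\},
\qquad N\ge1,$$
cover $f+U$. By Baire's theorem, one of them contains a neighborhood in
$f+S$ of some point $g$. Lemma \ref{known} i) and (\ref{mono}) give
$c\ge\gamma_pI(g,S)\ge\gamma_pw^{p/2}I(f,S)$. Hence $c\ge\gamma_pI(\F)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pointwise}]
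We already have iii) $\Rightarrow$ ii) $\Rightarrow$ i), so it suffices to
prove the last two assertions when $I(\F)=\infty$. Choose $f_j,S_j$ with
$I(f_j,S_j)\to\infty$. Choose also a sequence $(g_i)$ in $\F$ whose convex
hull contains, for each $j$, a neighborhood of $f_j$ in $f_j+S_j$.

If $\F$ is closed in $L_1$, let $\Delta=\F$ and let $\Psi$ be the identity.
Otherwise let $\Delta$ be the set of probability vectors in $\ell_1$, and
put $\Psi(w)=\sum w_ig_i$. In both cases $\Delta$ is complete, bounded and
convex, and $\Psi\colon\Delta\to\F$ is affine and $L_1$-continuous, with
all the $g_i$ in its range. For an integer $M\ge1$, the set
$$C_M=\big\{w\in\Delta\colon
P_{\Psi(w)}\big(\sqrt n\|\hat f_n-\Psi(w)\|_p\le M\big)\ge1/M
\text{ for all }n\ge M\big\}$$
is closed. We show that its interior is empty.

If $w_0$ were an interior point, $C_M$ would contain
$(1-\varepsilon)w_0+\varepsilon\Delta$ for some $\varepsilon>0$. Put
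$f_j'=(1-\varepsilon)\Psi(w_0)+\varepsilon f_j$ and $Z_j=Z_{f_j',S_j}$.
Lemma \ref{known} i), with $\ell=1_{(M,\infty)}$, shows that the event
$A_j=\{\|Z_j\|_p\le M\}$ has probability at least $1/M$. Choose $c>0$ with
$P(|\xi|\le c)\le1/(2M)$. As $Z_j(x)$ is centered normal,
$$E\big[|Z_j(x)|^p1_{A_j}\big]\ge\frac{c^p}{2M}\,v_{f_j',S_j}(x)^{p/2}.$$
Integrating and using (\ref{mono}), we get
$M^p\ge c^p\varepsilon^{p/2}I(f_j,S_j)/(2M)$, which is false for large $j$.

By Baire's theorem, the complement of $\bigcup_MC_M$ is residual in
$\Delta$. Let $w$ belong to it and let $f=\Psi(w)$. For each $M$ there is an
$n\ge M$ with $P_f(\sqrt n\|\hat f_n-f\|_p\le M)<1/M$, as required.
\end{proof}

In the proofs of Theorems \ref{invariant}, \ref{gap} and \ref{near} we
have $p=2$, and $\|\cdot\|$ is the $L_2$ norm. The next lemma is an
averaging argument of Hunt--Stein type.

\begin{lemma}\label{average}
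Let $\F$ be translation invariant. Suppose that a kernel $K$ satisfies
$\|Kf-f\|\le b$ and $\int\Var_fK(x,X_1)dx\le v$ for all $f\in\F$, with $b$
and $v$ finite. Then there is a $k\in L_2$ such that $\|k\|^2\le v+b^2$ and
$\|k*f-f\|\le b$ for all $f\in\F$.
\end{lemma}

\begin{proof}
Put $m(y)=\|K(\cdot,y)\|^2$, $f_u=f(\cdot-u)$ and $Q_L=[-L,L]^d$. For
$f\in\F$ and all $u$,
$$\int mf_u\le c_f:=v+(b+\|f\|)^2.$$
Integrating over $u\in z+Q_{L+r}$ gives
$$\int_{z+Q_L}m\ \int_{Q_r}f\le c_f|Q_{L+r}|.$$
So the integrals of $m$ over unit cubes are uniformly bounded, and
$\limsup_L|Q_L|^{-1}\int_{Q_L}m\le c_f$. Averages of many distant translates
of one density show that $\inf_{f\in\F}\|f\|=0$. The upper limit is
therefore at most $v+b^2$. By Jensen's inequality, the functions
$$k_L(x)=\frac1{|Q_L|}\int_{Q_L}K(x+y,y)\,dy$$
have a weak limit $k$ along some sequence $L\to\infty$, with
$\|k\|^2\le v+b^2$.

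For $f\in\F$, the function $a_L=|Q_L|^{-1}\int_{Q_L}(Kf_u)(\cdot+u)du$ lies
within distance $b$ of $f$. A change of variables gives
$$a_L(x)=\int f(z)\frac1{|Q_L|}\int_{z+Q_L}K(x-z+y,y)\,dy\,dz,$$
and $k_L*f(x)$ is the same expression with $Q_L$ in place of $z+Q_L$. Thus
$$\|k_L*f-a_L\|\le\int f(z)\frac1{|Q_L|}
\int_{Q_L\triangle(z+Q_L)}\sqrt{m(y)}\,dy\,dz,$$
which tends to zero by dominated convergence. Since $k_L*f\to k*f$ weakly,
we conclude that $\|k*f-f\|\le b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{invariant}]
If $|\Omega|<\infty$, then $k_\Omega$ is real and unbiased, with integrated
variance at most $\|k_\Omega\|^2=|\Omega|/(2\pi)^d$. Conversely, suppose
that $V_2(\F)<\infty$. Lemma \ref{average} with $b=0$ yields a $k$ with
$\|k\|^2\le V_2(\F)$ and $\varphi_k=1$ a.e.\ on each set
$\{\varphi_f\ne0\}$. Countably many of these open sets cover $\Omega$, so
$\|k\|^2\ge|\Omega|/(2\pi)^d$. Now apply Theorem \ref{main}.
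\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
We mix infinitely many band-limited location families, each with its own
unbiased kernel of bounded norm. A nonlinear estimator can tell from pairs
of observations which kernel to use.

\emph{Step 1: the class.} Let $\Phi_N(x)=\sum_{j\in\mathbb Z}\Lambda(j/N)e^{ijx}$
be the Fej\'er kernel. It satisfies $0\le\Phi_N\le N$ and has mean $1$ over
a period. For $a\ge1$, the function $g_{a,N}(x)=a^{-1}\kappa(x/a)\Phi_N(x)$
is an even density, with characteristic function
$\sum_j\Lambda(j/N)\Lambda(a(t-j))$. It is bounded by $N/(2\pi a)$, and its
integral over any interval of length $2\pi$ is at most $1/a$.

We shall choose even integers $4\le M_1<M_2<\cdots$. Writing $M=M_s$, put
$$g_s=g_{M,M},\qquad k_s=4g_{M/2,2M}-2g_{M/2,M}-2g_{M,2M}+g_{M,M}.$$
Let $H_s$ be the last sum with all signs positive. Then
$H_s\ge\max(g_s,|k_s|)$ and $\int H_s=9$. The set
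$$\Omega_s=\{\varphi_{g_s}\ne0\}=\bigcup_{|j|<M}(j-1/M,j+1/M)$$
has measure less than $4$. With the trapezoid
$\tau(t)=2\Lambda(t/2)-\Lambda(t)$, we have
$\varphi_{k_s}(t)=\sum_j\tau(j/M)\tau(M(t-j))$. This function takes values
in $[0,1]$, equals $1$ on $\Omega_s$ and has integral $9$. Consequently
\begin{equation}\label{norms}
k_s*g_s=g_s,\qquad\|k_s\|^2\le\frac9{2\pi}<\frac32,\qquad
\|g_s\|^2=\frac{2M^2+1}{9\pi M^2}\ge\frac2{9\pi}.
\end{equation}

The function $H_s$ is bounded by $4$, and its integral over any interval of
length $2\pi$ is at most $15/M_s$. Approximating a fixed $u\in L_1$ by
bounded functions of compact support, we see that $\|H_s*u\|_\infty\to0$ as
$M_s\to\infty$. Let
$$n_s=\max(\{1\}\cup\{n\colon\omega_n<s\}),\qquad
\eta_s=\frac{2^{-s}}{9sn_s^3}.$$
Choose the $M_s$ successively so that $\|H_s*H_t\|_\infty\le\eta_s$ for all
$t<s$. Let $\F$ consist of all densities $f=\sum_sw_s\,g_s*G_s$, where
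$(w_s)$ is a probability vector and the $G_s$ are probability measures.
This class is translation invariant, bounded by $1/(2\pi)$ and closed under
countable mixtures.

\emph{Step 2: kernel estimators.} Suppose that $f_{n,K}$ has maximal MISE
$r<\infty$. Lemma \ref{average}, with $b^2=r$ and $v=nr$, gives a $k\in L_2$
such that $\|k*g_s-g_s\|^2\le r$ for all $s$. For each $T$ we have
$|\Omega_s\cap[-T,T]|\to0$, so
$$\|k*g_s\|^2\le\frac1{2\pi}\int_{\Omega_s}|\varphi_k|^2\to0.$$
By (\ref{norms}), $r\ge2/(9\pi)$.

\emph{Step 3: a nonlinear estimator.} Fix $n$ and let
$q=\lfloor\omega_n\rfloor$. If $s>q$, then $n\le n_s$. Hence
\begin{equation}\label{eta}
\sum_{s>q}s\eta_s\le\frac1{9n^3}.
\end{equation}
Put $\rho_s=k_s*k_s$, so that $\rho_s(x-y)$ is the inner product of
$k_s(\cdot-x)$ and $k_s(\cdot-y)$. For $s>q$, call the pair $(i,s)$
\emph{linked} if $|\rho_s(X_i-X_j)|>1/n$ for some $j\ne i$. Define
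$$U=\frac1n\sum_{(i,s)\text{ linked}}k_s(\cdot-X_i).$$
We show below that this sum is a.s.\ finite; set $U=0$ if it is not.

Attach to each $X_i$ its unobserved label $Y_i$. Thus $P(Y_i=s)=w_s$, and
given $Y_i=s$ the density of $X_i$ is $g_s*G_s$. By (\ref{norms}),
$$U_0=\frac1n\sum_{i\colon Y_i>q}k_{Y_i}(\cdot-X_i)$$
is unbiased for $f_+=\sum_{s>q}w_sg_s*G_s$, and
$E\|U_0-f_+\|^2\le3/(2n)$. Write $U=U_0+U_1-U_2$. Here $U_1$ collects the
terms of $U$ with $s\ne Y_i$, and $U_2$ collects the terms of $U_0$ for
which $(i,Y_i)$ is not linked.

Any two of the translated kernels in $U_2$ have inner product at most $1/n$
in absolute value. For equal labels this holds because they are not linked,
and for different labels it follows from the choice of the $M_s$ and
(\ref{eta}). Thus $\|U_2\|^2\le5/(2n)$.

Let $D_s\le n$ be the number of terms of $U_1$ with index $s$, and let
$D=\sum D_s$. For $s\ne t$ and $j\ne i$,
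$$E\big[|\rho_s(X_i-X_j)|\ \big|\ Y_i=t\big]\le\|H_s*H_s*H_t\|_\infty
\le9\eta_{\max(s,t)}.$$
Markov's inequality and (\ref{eta}) give
$$ED\le9n^3\sup_t\sum_{s>q,\ s\ne t}\eta_{\max(s,t)}
\le9n^3\sum_{s>q}s\eta_s\le1.$$
In particular $D$ is a.s.\ finite. Moreover,
$$E\|U_1\|^2\le\frac1{n^2}E\Big[\frac32\sum_sD_s^2
+\sum_{s\ne t}D_sD_t\,\eta_{\max(s,t)}\Big]
\le\frac3{2n}+\frac2{9n^3}\le\frac2n.$$
Altogether, $E\|U-f_+\|^2\le(\sqrt{3/2}+\sqrt2+\sqrt{5/2})^2/n\le18/n$.

Finally, let $\Omega'=\bigcup_{s\le q}\Omega_s$, and let $P$ be the
orthogonal projection $u\mapsto k_{\Omega'}*u$. Take
$$\hat f_n=\frac1n\sum_{i=1}^nk_{\Omega'}(\cdot-X_i)+U-PU.$$
The first term lies in the range of $P$, has mean $Pf$, and has integrated
variance at most $4q/(2\pi n)\le\omega_n/n$. Since $f-Pf=f_+-Pf_+$, the MISE
of $\hat f_n$ is at most $(\omega_n+18)/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{near}]
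Replacing $\F$ by its $L_1$ closure preserves the hypotheses. By lower
semicontinuity it also preserves $R_n$, so we may assume that $\F$ is
closed. For $s\ge1$, let $Q_s$ be the ball about the origin of radius
$(2sM)^{1/\alpha}$. Every $f\in\F$ has mass at most $1/(2s)$ outside $Q_s$.
Put
$$N(s)=\lceil s^3B^2|Q_s|^2\rceil=\lceil Cs^{3+2d/\alpha}\rceil,\qquad
\rho=\frac1n\Big(B+64\sum_{i\ge0}2^{-i}N_iR_{N_i}(\F)\Big),$$
where $N_i=N(2^in)$. We may assume $\rho<\infty$, and must show that
$\Rk_n(\F)\le2\rho$. The MISE of $f_{n,K}$ is at most
$$r(K,f)=\|Kf-f\|^2+\frac1n\iint K(x,y)^2f(y)\,dx\,dy.$$
Let $(f_j)$ be $L_1$-dense in $\F$, and let $\pi$ be a probability vector
with positive entries. We first find a kernel with
$\sum_j\pi_jr(K,f_j)\le\rho$.

\emph{Step 1: singular values.} Put $f_0=\sum\pi_jf_j$, and define
$T\colon\ell_2(\pi)\to L_2(dx/f_0)$ by $Tu=\sum_j\pi_ju(j)f_j$. By the
Cauchy--Schwarz inequality, $(Tu)^2/f_0\le\sum_j\pi_ju(j)^2f_j$. If
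$u_1,\dots,u_k$ are orthonormal, Bessel's inequality gives
$\sum_l(Tu_l)^2\le\sum_j\pi_jf_j^2\le Bf_0$. Using the second bound on
$Q_s$ and the first outside it, we get
\begin{equation}\label{count}
\sum_{l=1}^k\int\frac{(Tu_l)^2}{f_0}\le B|Q_s|+\frac k{2s}.
\end{equation}
As $s$ is arbitrary, $T$ maps every orthonormal sequence to a sequence
tending to zero in norm. So $T$ is compact.

Take its singular value decomposition $Tu_l=\sqrt{\lambda_l}\,h_l$, with
$l\ge0$ and $\lambda_l>0$. Since $T1=f_0$ and $T^*f_0=1$, we can take
$u_0=1$, $h_0=f_0$ and $\lambda_0=1$. We have
$f_j=\sum_l\sqrt{\lambda_l}\,u_l(j)h_l$ in $L_2(dx/f_0)$, and hence in
$L_2$. For the kernel
$$K_\pi(x,y)=\sum_{\lambda_l\ge1/n}\frac{h_l(x)h_l(y)}{f_0(y)},$$
orthonormality of the $u_l$ and of the $h_l$ gives
\begin{equation}\label{bayes}
n\sum_j\pi_jr(K_\pi,f_j)\le\sum_l\min(1,n\lambda_l)\|h_l\|^2
\le B+\sum_{i\ge0}2^{1-i}A(2^in),
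\end{equation}
where $A(s)=\sum_{l\ge1,\ \lambda_l\ge1/s}\|h_l\|^2$.

\emph{Step 2: a hypercube inside $\F$.} Fix $s$, and write $N=N(s)$ and
$\delta=1/(4\sqrt N)$. By (\ref{count}), the number $k$ of terms in $A(s)$
is at most $2sB|Q_s|$. Hence $\delta k\sqrt s\le1/2$. The span of the
corresponding $h_l$ has a basis $e_1,\dots,e_k$ that is orthonormal in
$L_2(dx/f_0)$ and orthogonal in $L_2$. Then $\sum\|e_i\|^2=A(s)$. Also
$e_i=Tv_i$, where $\int v_id\pi=0$ and $\int v_i^2d\pi\le s$. For
$\epsilon\in\{-1,1\}^k$, put
$$w_\epsilon=1+\delta\sum_{i=1}^k
\Big(|v_i|+\epsilon_iv_i-\int|v_i|\,d\pi\Big).$$
Then $w_\epsilon\ge1/2$ and $\int w_\epsilon d\pi=1$. Therefore
$f_\epsilon=Tw_\epsilon$ belongs to $\F$ and is at least $f_0/2$. It equals
a fixed function plus $\delta\sum\epsilon_ie_i$.

We now apply Assouad's argument. If $\epsilon$ and $\epsilon'$ differ in one
coordinate, the $\chi^2$ divergence between $f_\epsilon$ and
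$f_{\epsilon'}$ is at most $8\delta^2=1/(2N)$. The total variation distance
between their $N$-fold products is then at most
$\frac12(e^{1/2}-1)^{1/2}<\frac12$. So any estimator of $\delta\epsilon_i$
has mean squared error at least $\delta^2/2$, averaged over $\epsilon$.
Projecting a density estimator on the orthogonal functions $e_i$ gives
$$R_N(\F)\ge\frac{\delta^2}{2}\sum_i\|e_i\|^2=\frac{A(s)}{32N}.$$
Together with (\ref{bayes}), this proves $\sum_j\pi_jr(K_\pi,f_j)\le\rho$.

\emph{Step 3: one kernel for all densities.} Let $\pi^*_j=2^{-j}$ and
$f^*=\sum\pi^*_jf_j$. Let $D$ be the ball of squared radius $2n\rho$ in
$L_2(f^*(y)\,dx\,dy)$, with the weak topology. It is compact, and each
$r(\cdot,f_j)$ is convex and lower semicontinuous on it. Given a finitely
supported probability vector $\pi'$, take $\pi=(\pi'+\pi^*)/2$. Then
$K_\pi\in D$ and $\sum\pi_j'r(K_\pi,f_j)\le2\rho$. By Lemma \ref{known}
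iii), some $K\in D$ satisfies $r(K,f_j)\le2\rho$ for all $j$.

Given $f\in\F$, choose members $g_m$ of $\{f_j\}$ that converge to $f$ in
$L_1$ and a.e. They also converge in $L_2$. Fatou's lemma applies to the
second term of $r$, and
$$\|Kg_m-Kf\|^2\le\|g_m-f\|_1\iint K(x,y)^2(g_m+f)(y)\,dx\,dy\to0.$$
Hence $r(K,f)\le2\rho$, which proves the inequality. The two consequences
follow because $\log N_i=O(1+i+\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{largep}]
We construct many parameters, each of which can be estimated from either of
two regions. A nonlinear estimator can choose the less noisy region.

\emph{Step 1: the class.} For each $k\ge2$ take a complete graph on $k$
vertices, the graphs being disjoint. To an edge $e$ of the $k$th graph
attach the numbers $c_e=\min(1,k^{p/2-2})$ and $\tau_e=2^{-k}$. Choose
disjoint intervals $A_a$ for the vertices and $B_e$ for the edges, as
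follows.

For a vertex $a$ of the $k$th graph, $A_a$ consists of $2^{k-1}$ unit cells,
and $u_a$ is the uniform density on it. The functions $r_{a,e}$, for
$e\ni a$, are $k-1$ independent Rademacher functions on $A_a$, constant on
the cells and zero outside $A_a$. The length of $B_e$ and a number
$\beta_e>0$ are determined by $\beta_e|B_e|=\tau_e$ and
$\beta_e^p|B_e|=c_e$. The function $r_e$ equals $\pm1$ on the two halves of
$B_e$ and is zero elsewhere.

Let $\F$ be the set of densities that vanish outside these intervals, are
constant on each cell, and satisfy, for every edge $e=\{a,b\}$,
$$\int r_{a,e}f=\int r_{b,e}f=:\theta_e\in[-\tau_e,\tau_e],\qquad
f=\beta_e(\tau_e+\theta_er_e)\text{ on }B_e.$$
This class is closed under countable mixtures. It lies in $L_p$, because
$\sum c_e\tau_e^p<\infty$. The intervals $B_e$ carry total mass
$\sum\tau_e^2=4/27$.

\emph{Step 2: the upper bound.} Below, $C$ depends only on $p$. On the unit
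cells use the histogram. Its $L_p$ error is at most the $\ell_2$ error of
the cell frequencies, whose $p$th moment is at most $Cn^{-p/2}$. On $B_e$
substitute an estimate $\hat\theta_e$ in the formula for $f$. This
contributes $c_e|\hat\theta_e-\theta_e|^p$ to the loss.

Suppose that $z_a\ge0$ and $\sum z_a\le1$. If $i$ vertices $b$ in the graph
of $a$ have $z_b\ge z_a$, then $z_a\le1/i$ and $i\le k$. Hence
\begin{equation}\label{rank}
c_e\,i\,z_a^{p/2}\le z_a\quad(e\ni a),\qquad\text{and so}\qquad
\sum_{e=\{a,b\}}c_e\min(z_a,z_b)^{p/2}\le1.
\end{equation}
Let $w_a=\int_{A_a}f$, and let $N_a$ be the number of observations in $A_a$.
For each edge $e$, select an endpoint $a$ with the smaller count and put
$\hat\theta_e=n^{-1}\sum_ir_{a,e}(X_i)$. If an endpoint has mass zero, then
$\hat\theta_e=\theta_e=0$, and we can disregard the edge.

Given all the counts, $\hat\theta_e$ has mean $\mu_e=\theta_eN_a/(nw_a)$.
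By Hoeffding's inequality its $p$th absolute central moment is at most
$Cn^{-p/2}(N_a/n)^{p/2}$. Applying (\ref{rank}) with $z_a=N_a/n$ gives
$$\sum_ec_eE|\hat\theta_e-\mu_e|^p\le Cn^{-p/2}.$$
To handle $\mu_e-\theta_e$, note that a binomial variable $N$ with mean
$\lambda>0$ satisfies
$$E\big[|N/\lambda-1|^p1_{\{N\le2\lambda\}}\big]\le C\lambda^{-p/2},\qquad
E\big[N^{1+p/2}1_{\{N>2\lambda\}}\big]\le C\lambda.$$
For $\lambda\ge1$ both bounds follow from Bernstein's inequality. For
$\lambda<1$ the first is trivial, and the second holds because the $j$th
factorial moment of $N$ is at most $\lambda^j$.

We have $|\theta_e|\le\min(w_a,w_b)$. By the first binomial bound and
(\ref{rank}), the edges whose selected endpoint has $N_a\le2nw_a$
contribute at most $Cn^{-p/2}$ to $E\sum c_e|\mu_e-\theta_e|^p$. For the
other edges, $|\mu_e-\theta_e|\le N_a/n$. By the first inequality in
(\ref{rank}), their contribution is at most
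$$\sum_aE\big[(N_a/n)^{1+p/2}1_{\{N_a>2nw_a\}}\big]\le Cn^{-p/2}.$$
Thus $R_n(\F)=O(n^{-p/2})$.

\emph{Step 3: kernels.} Suppose that along a subsequence there are kernels
$K=K_n$ with maximal risk at most $C_0n^{-p/2}$. Put
$$t_e(y)=\frac1{\beta_e|B_e|}\int K(x,y)r_e(x)\,dx.$$
H\"older's inequality gives, for every $f\in\F$,
$$\sum_ec_eE_f\Big|\frac1n\sum_it_e(X_i)-\theta_e\Big|^p\le C_0n^{-p/2}.$$
So the bias of each $t_e$ tends to zero and, as $p>2$,
\begin{equation}\label{edges}
\sum_ec_e\big(\Var_ft_e(X_1)\big)^{p/2}\le C_0\qquad\text{for all }f\in\F.
\end{equation}
If instead $K$ is unbiased with $J(K,\cdot)\le C_0$, then each $t_e$ is
unbiased, and (\ref{edges}) follows from the inequalities of Minkowski and
H\"older. We derive a contradiction in both cases.

Fix $k$. For a vertex $a$ of the $k$th graph, let $f_a\in\F$ equal
$\frac{23}{27}u_a$ on $A_a$ and have all $\theta_e=0$. Let $f^\circ$ be the
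average of these $k$ densities. For $e=\{a,b\}$, put
$h_{a,e}=r_{a,e}u_a+\beta_er_e/2$. For a small fixed $\delta>0$, the density
$f^\circ+\delta(h_{a,e}+h_{b,e})$ belongs to $\F$ and has $\theta_e=\delta$.
Hence, for large $n$, we have $\int t_e(h_{a,e}+h_{b,e})\ge1/2$ for all
edges of this graph. Assign each edge to an endpoint $a$ with
$\int t_eh_{a,e}\ge1/4$. Since
$$\int h_{a,e}=0,\qquad\int\frac{h_{a,e}^2}{f_a}=\frac{27}{23}+\frac14<2,$$
the Cauchy--Schwarz inequality gives $\Var_{f_a}t_e(X_1)\ge1/32$. Some
vertex receives at least $(k-1)/2$ edges, so (\ref{edges}) implies
$$C_0\ge\frac{k-1}2\,\min(1,k^{p/2-2})\,32^{-p/2}.$$
For $p>2$ the right side tends to infinity with $k$, a contradiction.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bickel, P.J. and Lehmann, E.L. (1969). Unbiased estimation in convex
families. {\it Ann. Math. Statist.} {\bf40}, 1523--1535.
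\item Boyd, D.W. and Steele, J.M. (1978). Lower bounds for nonparametric
density estimation rates. {\it Ann. Statist.} {\bf6}, 932--934.
\item Chac\'on, J.E., Montanero, J. and Nogales, A.G. (2007). A note on
kernel density estimation at a parametric rate. {\it J. Nonparametr.
Stat.} {\bf19}, 13--21. arXiv:1111.4542.
\item Davis, K.B. (1977). Mean integrated square error properties of
density estimates. {\it Ann. Statist.} {\bf5}, 530--535.
\item Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D.
(1996). Density estimation by wavelet thresholding. {\it Ann. Statist.}
{\bf24}, 508--539.
\item Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence,
II and III. {\it Ann. Statist.} {\bf19}, 633--701.
\item Efromovich, S. (2008). Adaptive estimation of and oracle inequalities
for probability densities and characteristic functions. {\it Ann.
Statist.} {\bf36}, 1127--1155.
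\item Fan, K. (1953). Minimax theorems. {\it Proc. Nat. Acad. Sci. USA}
{\bf39}, 42--47.
\item Ibragimov, I.A. and Khasminskii, R.Z. (1982). On a density estimation
within a class of entire functions. {\it Teor. Veroyatnost. i Primenen.}
{\bf27}, 514--524.
\item Juditsky, A.B. and Nemirovski, A.S. (2009). Nonparametric estimation
by convex programming. {\it Ann. Statist.} {\bf37}, 2278--2300.
\item Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum
problems. {\it Canad. J. Math.} {\bf12}, 363--366.
\item Kim, A.K.H. and Guntuboyina, A. (2022). Minimax bounds for estimating
multivariate Gaussian location mixtures. {\it Electron. J. Stat.} {\bf16}.
arXiv:2012.00444.
\item Koml\'os, J. (1967). A generalization of a problem of Steinhaus.
{\it Acta Math. Acad. Sci. Hungar.} {\bf18}, 217--229.
\item Nguyen, H.D., Nguyen, T., Westerhout, J. and Guo, X. (2025).
Approximation rates for finite mixtures of location-scale models and fast
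least-squares estimators. arXiv:2508.10612.
\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for
functional estimation, with applications to estimating the unseens.
arXiv:1902.05616.
\item Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a
density function. {\it Ann. Math. Statist.} {\bf27}, 832--837.
\item Shrotriya, S. and Neykov, M. (2022). Revisiting Le Cam's equation:
exact minimax rates over convex density classes. arXiv:2210.11436.
\item van der Vaart, A.W. (1991). On differentiable functionals. {\it Ann.
Statist.} {\bf19}, 178--204.
\item van der Vaart, A.W. and Wellner, J.A. (1996). {\it Weak Convergence
and Empirical Processes}. Springer, New York.
\item Watson, G.S. and Leadbetter, M.R. (1963). On the estimation of the
probability density, I. {\it Ann. Math. Statist.} {\bf34}, 480--491.
\end{list}}

\end{document}
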